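\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\ha}{\widehat\alpha}

\begin{document}

\title{The Price of Ignoring the Routing in\\ Rare-Event Simulation for Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the distribution network of Blanchet, Li and Nakayama, each node passes the Gaussian demand that it cannot serve to its neighbors in fixed proportions. The network fails when the value of an associated linear program exceeds a threshold. Both of their estimators generate scenarios without looking at the proportions. We determine what this costs when the network may be large. Let $\theta\le1$ bound the expected largest fraction of a node's spare supply that is taken up by its own demand. To estimate a failure probability $\alpha$, it is sufficient, and in the worst case necessary, to use $\alpha^{-\theta+o(1)}$ such scenarios. For independent and identical nodes the exponent is $\theta^2$. We also find the exact minimax exponent of the second moment in both cases. The general upper bounds come from a new importance sampler that drifts toward the nodes predicted to be most heavily loaded, and they do not depend on the number of nodes or on the threshold. With an extra factor polynomial in the number of nodes, one batch of scenarios serves all routings and thresholds at once.
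\end{abstract}

\noindent\textit{Key words:} distribution network; linear program; rare-event simulation; importance sampling; minimax sample size

\section{Introduction}

Take a network of $d$ nodes, each with a fixed supply and a random demand. A node that runs out of supply forwards the remaining demand, and a routing matrix $A$ says what share each neighbor receives. The total amount forwarded in equilibrium is the value of a linear program (LP), and the network fails if this value exceeds a threshold $k$. Blanchet, Li and Nakayama \cite{bln} proposed this model for power grids and for load balancing among servers. They gave an importance sampling (IS) algorithm and a conditional Monte Carlo (CMC) algorithm for the failure probability $\alpha$. Both are asymptotically optimal when $d$ is fixed, the supplies grow, and $k$ is of smaller order than the supplies.

Neither algorithm uses $A$ to generate its scenarios. The first overloads a random node and the second draws a uniform direction. The routing enters only afterwards, when the LP is solved. We call such schemes \emph{blind}. An operator who has to choose the routing has good reason to want a blind scheme, since the same scenarios can then be used to compare all candidates. In a large network, however, the routing decides which of exponentially many groups of nodes is the weak one. How many scenarios does it cost not to look at it?

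The answer depends on one number. If node $i$ has supply $s_i$ and demand $D_i$ with mean $\mu_i<s_i$, define the \emph{load index}
\begin{equation}\label{index}
\Theta=E\Big[\max_{1\le i\le d}\frac{(D_i-\mu_i)^+}{s_i-\mu_i}\Big].
\end{equation}
It involves neither $A$ nor $k$. For networks with $\Theta\le\theta\le1$ we prove the following.

1) Every blind scheme needs $\alpha^{-\theta+o(1)}$ scenarios on some networks, even with independent demands (Theorem~\ref{lower}). At $\theta=1$ this is the cost of naive simulation.

2) An explicit blind sampler attains this bound for every size, covariance, routing and threshold. A factor $d^3$ more scenarios makes it accurate for all $(A,k)$ simultaneously (Theorem~\ref{size}).

3) The smallest worst-case second moment of an unbiased blind estimator is $\alpha^{(\theta+\sqrt2(1-\theta))^2+o(1)}$ (Theorems~\ref{lower} and~\ref{moment}).

4) For independent and identical nodes, conservation of flow lowers the price. The exact answers become $\alpha^{-\theta^2+o(1)}$ scenarios and second moment $\alpha^{2-\theta^2+o(1)}$ (Theorems~\ref{lower} and~\ref{identical}).

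5) Outside the regime for which they were designed, the two algorithms of \cite{bln} can need $\alpha^{-1+o(1)}$ scenarios, however small $\theta$ is (Theorem~\ref{compare}).

Apart from \cite{bln}, the closest earlier work is by Deo and Murthy \cite{dm}. Their sampler is oblivious to the loss function and is asymptotically optimal for many losses and input laws, and the present network is among their applications. The dimension is fixed in their analysis. For Gaussian demands, fixed $d$ and growing supplies force $\Theta\to0$, so the price studied here does not appear. Barrera et al.\ \cite{bar} use one IS distribution for all decisions of a chance-constrained network problem with Bernoulli inputs. Beh and Morio \cite{bm} characterize the minimax density for finitely many given events. Mixture methods \cite{omc,sf} and subsolution methods \cite{dw} are built from the geometry of the failure set, which a blind scheme does not know.

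We borrow several ideas. The index $\Theta$ is a Gaussian width, and the analogous price of not knowing the mean in Gaussian universal coding is described by Mourtada \cite{mou}, up to constant factors, through widths and covering numbers. In our problem that constant is the exponent we are after. Our sampler predicts by random completions, a device from online learning \cite{rss} whose continuous-time limit is Clark's formula \cite{cl}. That the sample size of IS can be much smaller than its variance suggests is known from \cite{cd,bhlz}. To our knowledge, the use of these predictions as a change of measure and the exact exponents are new.

Section~\ref{sec:model} defines the model and blind schemes, and Section~\ref{sec:prop} collects properties of the LP. Section~\ref{sec:lower} states the lower bounds and Section~\ref{sec:alg} gives the algorithms that attain them. Sections~\ref{sec:comp} and~\ref{sec:final} contain comparisons and closing remarks. The proofs are in the appendices.

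\section{Model Description}\label{sec:model}

There are $d\ge2$ nodes, and we make three assumptions.
\begin{description}
\item[1] The routing matrix $A=(a_{ij})$ is stochastic and irreducible, with zero diagonal.
\item[2] The demand vector is $D=\mu+WG$, where $G\sim N(0,I)$ and $\Sigma=WW'$ is positive definite.
\item[3] The margins $m_i=s_i-\mu_i$ are positive.
\end{description}
The nodes are called \emph{identical} if, in suitable units, $\Sigma=W=I$ and all margins are equal.

Put $r=D-s$. With the slack variables eliminated, the primal and dual programs of \cite{bln} are
\begin{equation}\label{lp}
L(D)=\min\{\one'x:\ (I-A')x\ge r,\ x\ge0\}=\sup\{y'r:\ (I-A)y\le\one,\ y\ge0\}.
\end{equation}
Here $x_i$ is the demand forwarded by node $i$. The primal is infeasible, and $L(D)=\infty$, exactly when $\one'r>0$ \cite[Theorem 1]{bln}. For $k\ge0$, the failure set is $F=\{L>k\}$ and $\alpha=\alpha(A,k)=P\{D\in F\}$.

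\begin{definition}
A \emph{blind scheme with $N$ scenarios} draws $N$ rays starting at $\mu$, with a joint law that may depend on $(\mu,\Sigma,s,k)$ but not on $A$. It then forms a random nonnegative measure $\nu$ carried by these rays. The measure may depend on $A$, and must satisfy
\[
E\,\nu(B)\le P\{D\in B\}\quad\text{for all Borel }B\subseteq F.
\]
The estimate is $\ha=\nu(F)$. The scheme is \emph{unbiased} if equality always holds.
\end{definition}

Naive simulation and IS, with or without capped weights, put one point mass on each ray. The CMC algorithm of \cite{bln} spreads the radial law of $D$ along each ray. The rays need not be independent.

We write $|\cdot|$ for the Euclidean norm and $\Pb$ for the standard normal tail. We will use
\begin{equation}\label{mills}
e^{-R^2/2}/(6R)\le\Pb(R)\le e^{-R^2/2}/2,\qquad R\ge1.
\end{equation}

\section{Properties of the Linear Program}\label{sec:prop}

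Let $v_i'$ be the $i$th row of $W$ divided by $m_i$, let $v_0=0$, and put $f(\xi)=\max_{0\le i\le d}v_i'\xi$. Then $\Theta=Ef(G)$. Since $E(v_i'G)^+=|v_i|/\sqrt{2\pi}$, we have
\begin{equation}\label{lip}
|v_i|^2\le2\pi\quad\text{whenever }\Theta\le1.
\end{equation}
If every margin is at least $z$ standard deviations, the usual bound on Gaussian maxima gives $\Theta\le\sqrt{2\log(d+1)}/z$.

\begin{theorem}\label{props}
Fix $A$ and $k\ge0$.
\begin{description}
\item[(a)] There is a sublinear function $g$ with $0\le g\le f$ such that $\mu+W\xi\in F$ if and only if $g(\xi)>1$.
\item[(b)] Let $g\ge0$ be any finite sublinear function with $P\{g(G)>1\}\le\Pb(R)$, where $R>0$. Then $g(\xi)\le1$ for $|\xi|\le R$, and $P\{g(G)>u\}\le\Pb(uR)$ for $u\ge1$.
\item[(c)] If $D\in F$, there is a set $S$ of nodes such that $\sum_{i\in S}(D_i-s_i)\ge0$ and every vector that agrees with $D$ on $S$ lies in $F$.
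\end{description}
\end{theorem}

Part (a) comes from duality, and part (c) from conservation of flow. The tail bound in (b) is the inequality of Landau and Shepp \cite{ls}. Appendix~\ref{app:props} has the short proofs.

\section{Asymptotic Lower Bounds}\label{sec:lower}

\begin{theorem}\label{lower}
Fix $\theta\in(0,1]$ and $\eta\in(0,1)$. For each statement below one can choose, for all large $d$, data $(\mu,\Sigma,s,k)$ with $\Sigma$ diagonal and $\Theta\le\theta$, and a finite set $\mathcal A_d$ of routing matrices on the complete graph with a common failure probability $\alpha_d\le d^{-1/\eta}$, so that the statement holds.
\begin{description}
\item[(a)] For any blind schemes with at most $\alpha_d^{-\theta+\eta}$ scenarios,
\[
\max_{A\in\mathcal A_d}P\{\ha\le\alpha_d/2\}\to1\quad\text{as }d\to\infty.
\]
\item[(b)] For large $d$, every unbiased blind scheme with one scenario satisfies
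\[
\max_{A\in\mathcal A_d}E\,\ha^2\ge\alpha_d^{(\theta+\sqrt2(1-\theta))^2+\eta}.
\]
\item[(c)] The nodes are identical, (a) holds with the exponent $-\theta^2+\eta$, and (b) holds with the exponent $2-\theta^2+\eta$.
\end{description}
\end{theorem}

The bounds therefore persist when the graph and the value of $\alpha$ are known in advance. The idea is to let one large node and a hidden group of small nodes route almost all their excess to each other. When this group fails, its small nodes typically have the highest demands among all small nodes. Different groups thus fail in disjoint cones, and a blind scheme has to visit every cone. See Appendix~\ref{app:lower}.

\section{Efficient Algorithms}\label{sec:alg}

Both algorithms are tuned to a target level $\rho=\Pb(R)$, with $R\ge1$.

\subsection{Importance Sampling for General Demands}

We reveal a Gaussian vector in small steps. Before each step we predict which node will attain the maximum in $f$, and we shift the output toward that node. The predictions are made from the noise alone, without the shifts already applied.

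\subsubsection{Algorithm Implementation}\label{sec:impl}

The parameters are a gain $\lambda>0$ and a number of steps $n$. Start from $U_0=0$, and repeat steps 1 and 2 for $j=1,\dots,n$.
\begin{enumerate}
\item Draw $n$ independent vectors from $N(U_{j-1},(1-\frac{j-1}{n})I)$. For each, find the $v_i$ that attains the maximum in $f$. Let $b_j$ be the average of these $n$ maximizers.
\item Independently draw $\Delta_j\sim N(0,I/n)$, and set $U_j=U_{j-1}+\Delta_j$.
\item After the last step, compute
\[
\bar b=\frac1n\sum_jb_j,\qquad M=\sum_jb_j'\Delta_j,\qquad V=\frac1n\sum_j|b_j|^2.
\]
\item Return the scenario $\mu+WX$ and the weight $w$, where
\[
X=U_n+\lambda\bar b,\qquad w=\exp(-\lambda M-\lambda^2V/2).
\]
\end{enumerate}
A scenario takes $O(n^2d^2)$ operations. The estimator $Z=w\,I\{L(\mu+WX)>k\}$ then takes one LP.

\subsubsection{Minimax Optimality}

\begin{theorem}\label{moment}
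Suppose $\Theta\le\theta\le1$, and let $1<p\le2$. Put
\[
t=1-\theta+\theta/\sqrt p,\qquad\lambda=tR^2,\qquad n=\lceil10^6R^{12}\rceil.
\]
Then $EZ=\alpha(A,k)$ for all $(A,k)$. If $\alpha(A,k)\le\Pb(R)$, then
\[
EZ^p\le6\exp\big\{-\tfrac12(\theta+\sqrt p\,(1-\theta))^2R^2\big\}.
\]
\end{theorem}

For $p=2$ and $\alpha=\Pb(R)$ this matches Theorem~\ref{lower}(b). The work per scenario is polynomial in $d$ and $\log(1/\rho)$.

The proof, in Appendix~\ref{app:moment}, rests on two facts. First, $f(U_n)\approx\Theta+M$. Second, $X$ is a convex combination of $U_n$ and $U_n+\sqrt p\,\lambda\bar b$, and the latter is standard Gaussian under a change of measure that absorbs the whole term in $V$ from $w^p$.

The sample size is governed by the limit $p\downarrow1$. Given $N$ independent weighted scenarios $(D^{(l)},w^{(l)})$ and a cap $\tau$, let
\[
\ha(A,k)=\frac1N\sum_{l=1}^N\min(w^{(l)},\tau)\,I\{L(D^{(l)})>k\}.
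\]
We ask that
\begin{equation}\label{acc}
\big|\min(\ha(A,k),\rho)-\min(\alpha(A,k),\rho)\big|\le\varepsilon\rho.
\end{equation}

\begin{theorem}\label{size}
There is an absolute constant $C$ with the following property. Suppose $\Theta\le\theta\le1$, $\varepsilon,\delta\in(0,1)$ and $R\ge C/\varepsilon$. Use the sampler of Theorem~\ref{moment} with
\[
\sqrt p=1+\frac{\sqrt{2\log R}}R,\qquad\tau=\exp\big\{-\tfrac12(1-\theta)R^2+R\sqrt{2\log R}\big\},
\]
and let
\[
N\ge C\varepsilon^{-2}\big(\chi+\log(1/\delta)\big)\,e^{2R\sqrt{\log R}}\,\rho^{-\theta}.
\]
If $\chi=1$, then for each $(A,k)$, \eqref{acc} holds with probability at least $1-\delta$. If $\chi=d^3$, then with probability at least $1-\delta$ it holds for all $(A,k)$ simultaneously.
\end{theorem}

Since $R^2\sim2\log(1/\rho)$, the factor $e^{2R\sqrt{\log R}}$ is $\rho^{-o(1)}$, and the exponent matches Theorem~\ref{lower}(a). Appendix~\ref{app:size} bounds the bias caused by the cap and then applies a uniform law of large numbers.

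The simultaneous statement justifies optimizing the routing on one batch. If $\varepsilon<1/4$ and some candidate has $\alpha\le\rho/2$, any candidate minimizing $\ha$ has failure probability within $2\varepsilon\rho$ of the best.

For a single network the level need not be known. Take $\varepsilon\le1/8$, start from an admissible level $\rho\ge\alpha$, and halve $\rho$ until $\ha\ge\rho/4$, allowing error probability $\delta/(j+1)^2$ in round $j$. With probability at least $1-\delta$ this stops with $\rho/8\le\alpha\le\rho$. Then $\min(\ha,\rho)$ has relative error at most $8\varepsilon$, and $\alpha^{-\theta-o(1)}$ scenarios have been used.

\subsection{Importance Sampling for Identical Nodes}

Let the nodes be identical with common margin $z\ge1$. Here a coordinatewise version of the defensive mixture of \cite{he} is enough. Draw $X_1,\dots,X_d$ independently from the density
\[
q(u)=\Big(1-\frac1d\Big)\varphi(u)+\frac1{dz}\varphi(u/z),
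\]
where $\varphi$ is the standard normal density. Return $\mu+X$ with weight $w=\prod_i\varphi(X_i)/q(X_i)$, and define $Z$ and $\ha$ as before.

\begin{theorem}\label{identical}
Suppose $\omega=(2\log(dz)+1)/z^2\le1$, and put $\tau=4e^{-(1-\omega)R^2/2}$. If $\alpha(A,k)\le\rho$, then $Z\le\tau$, and so $EZ^2\le\tau\alpha$. Both conclusions of Theorem~\ref{size} hold for this sampler and cap as soon as
\[
N\ge C\varepsilon^{-2}\big(\chi+\log(1/\delta)\big)R^3\rho^{-\omega}.
\]
\end{theorem}

For identical nodes $z\Theta-\sqrt{2\log d}$ is bounded. Hence $\omega=\Theta^2+o(1)$ as $z\to\infty$ with $\Theta\le1$, and the bounds match Theorem~\ref{lower}(c). The reason for the smaller exponent is Theorem~\ref{props}(c): a failure that involves $|S|$ nodes requires a squared deviation of at least $|S|z^2$ on those nodes. See Appendix~\ref{app:identical}.

\section{Comparisons Between Algorithms}\label{sec:comp}

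The IS algorithm of \cite{bln} samples from
\[
Q(B)=\frac{\sum_iP\{D\in B,\ D_i>s_i\}}{\sum_iP\{D_i>s_i\}}.
\]
The CMC algorithm draws $\Psi$ uniformly from the unit sphere and returns $P\{D\in F\mid G/|G|=\Psi\}$.

\begin{theorem}\label{compare}
The networks in Theorem~\ref{lower}(c) can be chosen so that each of these two algorithms, averaged over at most $\alpha_d^{-1+\eta}$ replications, returns at most $\alpha_d/2$ with probability tending to one.
\end{theorem}

The proof is in Appendix~\ref{app:compare}. The table lists the worst-case exponents of $1/\alpha$ over networks with $\Theta\le\theta\le1$.

\begin{center}
\begin{tabular}{l|c|c}\hline
 & General demands & Identical nodes\\\hline
Scenarios, best blind scheme & $\theta$ & $\theta^2$\\
$EZ^2/\alpha^2$, best blind scheme & $2-(\theta+\sqrt2(1-\theta))^2$ & $\theta^2$\\
Scenarios, IS or CMC of \cite{bln} & at least $1$ & at least $1$\\\hline
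\end{tabular}
\end{center}

In particular, blindness is free on the logarithmic scale whenever $\Theta\to0$. This includes the regime of \cite{bln}. It also includes arbitrary thresholds and any growth of the network with $\log d=o(z^2)$, where $z$ is the smallest margin in standard deviations. By Theorem~\ref{lower}, no fixed positive bound on $\Theta$ gives the same conclusion.

\section{Final Comments}\label{sec:final}

We have found the worst-case cost of generating scenarios without the routing matrix, and samplers that attain it. We close with three remarks on scope.
\begin{itemize}
\item Other failure criteria: Theorem~\ref{moment} and the case $\chi=1$ of Theorem~\ref{size} use the LP only through Theorem~\ref{props}(a). They hold whenever the safe demands form a closed convex set containing $\{D\le s\}$.
\item Adaptive schemes: the lower bounds use thresholds of order $d^2$ and nearly decomposable routings. They do not apply to methods that read $A$, or that learn from earlier LP solutions where to sample.
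\item Constants: the number of steps $n$ was chosen to keep the proof short and is too large for practice. We have not tested smaller values numerically.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{props}}\label{app:props}

\begin{proof}
(a) Define
\begin{equation}\label{gauge}
g(\xi)=\sup\Big\{\frac{(y'W\xi)^+}{y'm+k}:\ (I-A)y\le\one,\ y\ge0,\ y\ne0\Big\}.
\end{equation}
This function is nonnegative and sublinear. Since $y'W\xi=\sum_iy_im_iv_i'\xi\le(y'm)f(\xi)$, we have $g\le f$. By \eqref{lp}, failure means that $y'(W\xi-m)>k$ for some feasible $y$, necessarily nonzero. This is the condition $g(\xi)>1$.

(b) The set $K=\{g\le1\}$ is closed and convex. If a point of norm at most $R$ were outside $K$, separation would give a half-space disjoint from $K$ of probability greater than $\Pb(R)$. So $K$ contains the ball of radius $R$, and $uK=K+(u-1)K$ contains the $(u-1)R$-neighborhood of $K$. The Gaussian isoperimetric inequality \cite{bo} says that the $h$-neighborhood of a set of probability at least $1-\Pb(R)$ has probability at least $1-\Pb(R+h)$. The claim follows.

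(c) If the primal is infeasible, take all nodes. Otherwise let $x$ and $y$ be primal and dual optimal, and let $S=\{i:((I-A')x)_i=r_i\}$. By complementary slackness $y$ vanishes off $S$, so the inequality $y'r>k$ involves only the demands in $S$. The vector $x$ also vanishes off $S$, because a positive $x_i$ with $i\notin S$ could be lowered without violating any constraint. Therefore
\[
\sum_{i\in S}r_i=\sum_{j\in S}x_j\Big(1-\sum_{i\in S}a_{ji}\Big)\ge0.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{app:lower}

\begin{proof}
The exponents are continuous in $\theta$, so we may assume $\theta<1$. Fix an integer $T\ge1$ and a number $\sigma\ge1$, to be chosen later. Unless stated otherwise, limits are taken as $d\to\infty$ with $T$ and $\sigma$ fixed.

\emph{The networks.} Let $c=\sqrt{2\log(d+1)}$ and $z=c/\theta$. Put $D_i=G_i$ and $s_i=z$ for $i<d$, and put $D_d=\sigma G_d$ and $s_d=\sigma z$. Then $\Theta\le c/z=\theta$. Let $k=8\sigma d^2$ and $\zeta=1/(kd)$.

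For each $S\subseteq\{1,\dots,d-1\}$ of size $T$, divide the nodes into the blocks $B=S\cup\{d\}$ and $B^c$. Under the routing $A_S$, every node spreads a share $1-\zeta$ evenly over the other nodes of its block, and a share $\zeta$ evenly over the other block. Let $\mathcal A_d$ consist of these $J=\binom{d-1}T$ matrices. By symmetry they have the same failure probability $\alpha_d$. Note that $\log J\sim Tc^2/2$.

\emph{The failure set $F_S$.} Write $r(B)=\sum_{i\in B}r_i$. The vector $y=\one_B/\zeta$ is dual feasible, so $r(B)>1/d$ implies failure.

Conversely, suppose that $r(B)\le0$, $r(B^c)\le0$ and $\max_i|G_i|\le d$. Let $n_i$ be the size of the block containing $i$, let $\bar r_i\le0$ be the average of $r$ over that block, and put
\[
x_i=\frac k{2n_i}+\frac{r_i-\bar r_i}{1+(1-\zeta)/(n_i-1)}.
\]
For large $d$ we have $|r_i-\bar r_i|\le4\sigma d\le k/(2n_i)$, so $x\ge0$. The sum of $x$ over each block is $k/2$. Hence
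\[
((I-A_S')x)_i=x_i-\frac{(1-\zeta)(k/2-x_i)}{n_i-1}-\frac{\zeta k}{2n_i}=r_i-\bar r_i\ge r_i.
\]
So $x$ is feasible with cost $k$, and the network does not fail.

The half-space $H_S=\{r(B)>0\}$ has probability $\Pb(R)$, where
\[
R=\frac{z(\sigma+T)}{\sqrt{\sigma^2+T}}=O(\sqrt{\log d}).
\]
The events $\{r(B^c)>0\}$ and $\{\max_i|G_i|>d\}$ have probability exponentially small in $d$, and $\Pb(R+O(1/d))\sim\Pb(R)$. Consequently
\begin{equation}\label{close}
P(F_S\,\triangle\,H_S)=o(\alpha_d),\qquad\log(1/\alpha_d)\sim\frac{z^2(\sigma+T)^2}{2(\sigma^2+T)}.
\end{equation}
Every choice below has $\sigma^2=O(T)$, so $\alpha_d\le d^{-1/\eta}$ for large $d$ once $T$ is large enough.

\emph{Sample size.} For any Borel set $\Gamma$, Markov's inequality applied to $\nu(F_S\setminus\Gamma)$ gives
\begin{equation}\label{miss}
P\{\ha>\alpha_d/2\}\le P\{\text{some ray meets }\Gamma\}+2P(F_S\setminus\Gamma)/\alpha_d.
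\end{equation}
The cones $C_S=\{\min_{i\in S}D_i>\max_{j\in B^c}D_j\}$ are disjoint, and a ray from $\mu=0$ meets at most one of them. So for any blind scheme there is an $S$ for which the probability that some ray meets $C_S$ is at most $N/J$.

Given $H_S$, the component of $G$ along the unit normal of $H_S$ is $R+o_P(1)$, and the orthogonal part keeps its law. Thus
\[
G_i=z\,\frac{\sigma+T}{\sigma^2+T}+O_P(1),\qquad i\in S.
\]
The coordinates in $B^c$ are independent of $H_S$, and their maximum is at most $c=\theta z$ with probability tending to one. Therefore, if
\begin{equation}\label{visible}
\frac{\sigma+T}{\sigma^2+T}>\theta,
\end{equation}
then $P(C_S\mid H_S)\to1$. By \eqref{close}, the right side of \eqref{miss} with $\Gamma=C_S$ is then at most $N/J+o(1)$. Moreover,
\[
\frac{\log J}{\log(1/\alpha_d)}\to\frac{\theta^2T(\sigma^2+T)}{(\sigma+T)^2}.
\]
For $\sigma^2=1+T(1-\theta)/\theta$, condition \eqref{visible} holds and this limit tends to $\theta$ as $T\to\infty$. This proves (a). For $\sigma=1$ the nodes are identical, \eqref{visible} holds, and the limit tends to $\theta^2$. This proves the first part of (c).

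\emph{Second moment.} Choose $u\in[c,z]$, and define $\tilde u$ by $\sigma\tilde u+Tu=(\sigma+T)z+1$. The event
\[
\Gamma_S=\{G_d>\tilde u,\ \ G_i>u\text{ for }i\in S,\ \ G_j\le u\text{ for }j\in B^c\}
\]
is contained in $F_S\cap C_S$. Since $d\,\Pb(c)\le1/2$, its probability is at least $\frac12\Pb(\tilde u)\Pb(u)^T$. Take $S$ such that the single ray meets $C_S$ with probability at most $1/J$. Unbiasedness and the Cauchy--Schwarz inequality give
\[
P(\Gamma_S)=E\,\nu(\Gamma_S)\le(E\,\ha^2/J)^{1/2}.
\]
Hence, uniformly over schemes,
\[
\log(1/E\,\ha^2)\le Tu^2+\tilde u^2-Tc^2/2+o(\log d).
\]
Divide the right side by $\log(1/\alpha_d)$, let $d\to\infty$, and then let $T\to\infty$. For $u=c$ and $\sigma^2=\kappa T$ the limit is
\[
(1+\kappa)\big(\theta^2+2(1-\theta)^2/\kappa\big).
\]
At $\kappa=\sqrt2(1-\theta)/\theta$ this equals $(\theta+\sqrt2(1-\theta))^2$, which proves (b). For $u=z$ and $\sigma=1$ the limit is $2-\theta^2$, which completes (c).
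\end{proof}

\section{Proof of Theorem \ref{moment}}\label{app:moment}

Let $\mathcal F_j$ be generated by everything drawn in the first $j$ rounds of the algorithm in Section~\ref{sec:impl}. Fix a real number $c$. Given $\mathcal F_{j-1}$ and $b_j$, the factor $\exp(-cb_j'\Delta_j-c^2|b_j|^2/(2n))$ is a density under which $\Delta_j+cb_j/n$ has law $N(0,I/n)$. Multiplying these factors shows that, for measurable $\psi\ge0$,
\begin{equation}\label{girsanov}
E\big[e^{-cM-c^2V/2}\,\psi(U_n+c\bar b)\big]=E\,\psi(G).
\end{equation}
Taking $c=\lambda$ gives $EZ=\alpha$. We next bound the prediction error.

\begin{lemma}\label{predict}
If $\Theta\le1$, then $Y=f(U_n)-\Theta-M$ satisfies $E\,e^{\sqrt n\,Y/6}\le n+1$.
\end{lemma}

\begin{proof}
Almost everywhere, $\nabla f$ is the maximizing $v_i$. Put
\[
f_j(\xi)=Ef(\xi+\sqrt{1-j/n}\,G),\qquad h_j=\nabla f_j(U_j)=E[\nabla f(U_n)\mid\mathcal F_j].
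\]
Then $Y=\sum_jY_j$, where $Y_j=f_j(U_j)-f_{j-1}(U_{j-1})-b_j'\Delta_j$. Given $\mathcal F_{j-1}$ and $b_j$, the variable $\sqrt n\,Y_j$ is a centered Lipschitz function of the standard Gaussian vector $\sqrt n\,\Delta_j$, with gradient $h_j-b_j$.

The Maurey--Pisier inequality \cite[Theorem 2.2]{pi} states that $Ee^{\phi(G)}\le Ee^{\pi^2|\nabla\phi(G)|^2/8}$ for Lipschitz $\phi$ with $E\phi(G)=0$. By \eqref{lip}, $\pi^2|h_j-b_j|^2/288\le8\pi^3/288<1$. Since $e^u\le1+2u$ on $[0,1]$, we obtain
\begin{equation}\label{step}
E\big[e^{\sqrt n\,Y_j/6}\mid\mathcal F_{j-1}\big]\le1+\frac{\pi^2}{144}E\big[|h_j-b_j|^2\mid\mathcal F_{j-1}\big].
\end{equation}

Condition on $\mathcal F_{j-1}$. The vectors $h_j$ and $b_j$ are independent with common mean $h_{j-1}$, and $E|b_j-h_{j-1}|^2\le2\pi/n$. The $n-j+1$ vectors
\[
E[\nabla f(U_n)\mid\mathcal F_{j-1},\Delta_l]-h_{j-1},\qquad j\le l\le n,
\]
all have the law of $h_j-h_{j-1}$. They are the projections of $\nabla f(U_n)$ on mutually orthogonal subspaces of $L^2$, namely the centered functions of the separate increments. Bessel's inequality therefore gives $E|h_j-h_{j-1}|^2\le2\pi/(n-j+1)$.

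As $4\pi^3<144$, the right side of \eqref{step} is at most $1+1/(n-j+1)$. The product of these bounds over $j$ is $n+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moment}]
We prove the bound for $Z=w\,I\{g(X)>1\}$, where $g$ is any sublinear function with $0\le g\le f$ and $P\{g(G)>1\}\le\Pb(R)$. This suffices by Theorem~\ref{props}(a). Put $a=\sqrt p$ and $\gamma=R^{-2}$. Then $\lambda\gamma=t\le1$ and
\[
at=a-(a-1)\theta=1+(a-1)(1-\theta)\ge1.
\]
We must show that $EZ^p\le6e^{-pt^2R^2/2}$. We cover the sample space by three events.

\emph{Case 1: $Y>\gamma$.} From \eqref{girsanov} with $c=2p\lambda$ and the bound $V\le2\pi$,
\[
Ew^{2p}\le e^{2\pi(2p^2-p)\lambda^2}\le e^{12\pi R^4}.
\]
By the Cauchy--Schwarz inequality, Lemma~\ref{predict} and the choice of $n$,
\[
E[Z^p;Y>\gamma]\le e^{6\pi R^4}\sqrt{n+1}\;e^{-\sqrt n/(12R^2)}\le e^{19R^4+7+6\log R-83R^4}\le e^{-R^2}\le e^{-pt^2R^2/2}.
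\]

\emph{Case 2: $M\ge1-\theta-\gamma$.} Here $w\le e^{1-\lambda(1-\theta)}$. Since $EZ\le\frac12e^{-R^2/2}$, the contribution to $EZ^p$ is at most
\[
\frac e2\exp\Big\{-\frac{R^2}2\big(1+2(p-1)(1-\theta)t\big)\Big\}\le\frac e2\,e^{-pt^2R^2/2}.
\]
The last step uses $pt^2-1=(a-1)(1-\theta)(at+1)$ and $at+1\le2at\le2(a+1)t$.

\emph{Case 3: $Y\le\gamma$ and $M<1-\theta-\gamma$.} Let $\widetilde X=U_n+a\lambda\bar b$, so that $aX=\widetilde X+(a-1)U_n$. If $g(X)>1$, sublinearity and $g\le f$ give
\[
a<g(\widetilde X)+(a-1)f(U_n)\le g(\widetilde X)+(a-1)(\theta+M+\gamma).
\]
This has two consequences:
\[
g(\widetilde X)>1,\qquad-(a-1)M<g(\widetilde X)-at+(a-1)\gamma.
\]
Because $p=a^2$,
\[
w^p=e^{-a\lambda M-a^2\lambda^2V/2}\;e^{-a(a-1)\lambda M}.
\]
Apply \eqref{girsanov} with $c=a\lambda$, and note that $a(a-1)\lambda\gamma\le1$. The contribution to $EZ^p$ is at most
\[
e\,E\big[e^{a\lambda(g(G)-at)};\,g(G)>1\big].
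\]
The function $u\mapsto e^{a\lambda u}I\{u>1\}$ is nondecreasing and vanishes for $u\le1$. By Theorem~\ref{props}(b), $P\{g(G)>u\}\le P\{G_1/R>u\}$ for $u\ge1$. So the contribution is at most
\[
e\,E\,e^{a\lambda(G_1/R-at)}=e\,\exp\Big\{\frac{p\lambda^2}{2R^2}-p\lambda t\Big\}=e\cdot e^{-pt^2R^2/2}.
\]
The three constants add up to $1+e/2+e<6$.
\end{proof}

\section{Proof of Theorem \ref{size}}\label{app:size}

\begin{proof}
Write $\beta=E\,\ha(A,k)$.

\emph{Bias.} Put $u=\sqrt{2\log R}$. For large $C$ we have $1<p\le2$. Also $p-1\ge2u/R$, and expanding the square gives
\[
(\theta+\sqrt p\,(1-\theta))^2=1+(p-1)(1-\theta)-\theta(1-\theta)u^2/R^2.
\]
If $\alpha\le\rho$, Theorem~\ref{moment} and \eqref{mills} yield
\[
0\le\alpha-\beta\le\tau^{1-p}EZ^p\le6\,e^{-R^2/2+u^2/8-2u^2}\le6R^{-2}e^{-R^2/2}\le36\rho/R.
\]
Suppose instead that $\alpha>\rho$. By homogeneity and polar coordinates, $g(G)$ has no atoms in $(0,\infty)$, so $P\{g(G)>\kappa\}=\rho$ for some $\kappa>1$. Appendix~\ref{app:moment} applies to $g/\kappa$, and $\{g>\kappa\}\subseteq\{g>1\}$. Hence $\beta\ge\rho-36\rho/R$. In both cases, if $C\ge72$,
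\begin{equation}\label{bias}
|\min(\beta,\rho)-\min(\alpha,\rho)|\le\varepsilon\rho/2.
\end{equation}

\emph{The class of failure sets.} A vector $D$ lies in $F$ exactly when $\one'r>0$ or some vertex $y$ of the dual polyhedron has $y'r>k$. There are at most $4^d$ choices of $d$ active dual constraints. By Cramer's rule, whether a given choice defines such a vertex is decided by the signs of $O(d)$ polynomials of degree at most $d+1$ in $(A,k,r)$.

Goldberg and Jerrum \cite[Theorem 2.2]{gj} show that a class with $\ell$ real parameters, defined by a Boolean formula in $h$ polynomial equalities or inequalities of degree at most $b$, has VC dimension at most $2\ell\log_2(8ebh)$. With $\ell=d^2+1$, the failure sets have VC dimension $O(d^3)$.

Consider the $[0,1]$-valued functions $(D,w)\mapsto\min(w/\tau,1)I\{D\in F\}$. At a given point, the outcome of comparing such a function with a given level is either independent of $F$ or equal to $I\{D\in F\}$. So their pseudo-dimension is also $O(d^3)$. They are jointly Borel in $(A,k,D,w)$, so the usual measurability conditions hold.

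\emph{Fluctuations.} We use the following theorem of Li, Long and Srinivasan \cite{lls}. Take a class of $[0,1]$-valued functions of pseudo-dimension at most $\ell$, and $\varepsilon_1,\nu_0\in(0,1/2]$. Then
\[
O\big(\varepsilon_1^{-2}\nu_0^{-1}(\ell\log(1/\nu_0)+\log(1/\delta))\big)
\]
samples ensure, with probability at least $1-\delta$, that all sample means $\widehat\beta_0$ and corresponding true means $\beta_0$ satisfy $|\widehat\beta_0-\beta_0|\le\varepsilon_1(\widehat\beta_0+\beta_0+\nu_0)$.

Apply this with $\varepsilon_1=\varepsilon/7$ and $\nu_0=\rho/\tau$, either to one function or to the whole class. By \eqref{mills},
\[
2\le\tau/\rho\le6R\,e^{R\sqrt{2\log R}}\rho^{-\theta},\qquad\log(\tau/\rho)=O(R^2),
\]
so the stated $N$ is large enough. We obtain $|\ha-\beta|\le(\varepsilon/7)(\ha+\beta+\rho)$.

If $\ha$ and $\beta$ are both at least $\rho$, their minima with $\rho$ coincide. Otherwise $\ha+\beta\le2\rho+|\ha-\beta|$, which gives $|\ha-\beta|\le\varepsilon\rho/2$. Together with \eqref{bias}, this proves \eqref{acc}.
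\end{proof}

\section{Proof of Theorem \ref{identical}}\label{app:identical}

\begin{proof}
Suppose $\alpha\le\rho$ and $\mu+X\in F$. Take $S$ from Theorem~\ref{props}(c), and let $X_S$ be $X$ with the coordinates outside $S$ set to zero. Then $\mu+X_S\in F$, so $|X_S|>R$ by Theorem~\ref{props}(b). Also $\sum_{i\in S}X_i\ge|S|z$, so $|S|\le|X_S|^2/z^2$ by the Cauchy--Schwarz inequality.

Bound $q(X_i)$ below by its second term for $i\in S$, and by its first term otherwise. Since $(1-1/d)^{-d}\le4$,
\[
w\le4(dz)^{|S|}e^{-(1-z^{-2})|X_S|^2/2}\le4e^{-(1-\omega)|X_S|^2/2}\le\tau.
\]
Thus $Z\le\tau$ and $E\,\ha=\alpha$.

If $\alpha>\rho$, choose $\kappa>1$ with $P\{g(G)>\kappa\}=\rho$. By \eqref{gauge}, $\{g>\kappa\}$ is the failure set for margin $\kappa z$ and threshold $\kappa k$. On this set the argument above gives $\sum_{i\in S}X_i\ge|S|\kappa z\ge|S|z$, and again $w\le\tau$. Hence $E\,\ha\ge\rho$.

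So the left side of \eqref{bias} is zero for all $(A,k)$. The rest of Appendix~\ref{app:size} applies with $2\le\tau/\rho\le24R\rho^{-\omega}$ and $\log(\tau/\rho)=O(R^2)$.
\end{proof}

\section{Proof of Theorem \ref{compare}}\label{app:compare}

\begin{proof}
Use the networks of Appendix~\ref{app:lower} with $\sigma=1$ and $T$ large, so that $T+1>1/\eta$. Here $R^2=(T+1)z^2$.

For IS, we have $Q(F_S)\le\alpha_d/\Pb(z)=\alpha_d^{1-1/(T+1)+o(1)}$. So with probability tending to one no replication fails, and the estimate is zero.

For CMC, put $h=1+\eta/3$ and $\Gamma=H_S\cap\{|G|\le h\sqrt d\}$. The probability that $|G|>h\sqrt d$ is exponentially small in $d$, so \eqref{close} gives $P(F_S\setminus\Gamma)=o(\alpha_d)$. A ray with direction $\Psi$ meets $\Gamma$ only if the component of $\Psi$ along the unit normal of $H_S$ is at least $R/(h\sqrt d)$. A spherical cap $\{\Psi_1\ge u\}$ with $0\le u<1$ has probability at most $e^{-du^2/2}$ \cite[Lemma 2.2]{ba}. So each ray meets $\Gamma$ with probability at most
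\[
e^{-R^2/(2h^2)}=\alpha_d^{h^{-2}+o(1)}.
\]
Since $h^{-2}>1-\eta$, both terms on the right side of \eqref{miss} tend to zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bhlz} Bai, Y., Z. Huang, H. Lam, D. Zhao. 2021. Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573.

\bibitem{ba} Ball, K. 1997. An elementary introduction to modern convex geometry. Flavors of Geometry, MSRI Publications 31 1--58.

\bibitem{bar} Barrera, J., T. Homem-de-Mello, E. Moreno, B. K. Pagnoncelli, G. Canessa. 2016. Chance-constrained problems and rare events: an importance sampling approach. Mathematical Programming 157 153--189.

\bibitem{bm} Beh, J., J. Morio. 2026. Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831.

\bibitem{bln} Blanchet, J., J. Li, M. K. Nakayama. 2017. Rare-event simulation for distribution networks. arXiv:1706.05602.

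\bibitem{bo} Borell, C. 1975. The Brunn--Minkowski inequality in Gauss space. Inventiones Mathematicae 30 207--216.

\bibitem{cd} Chatterjee, S., P. Diaconis. 2018. The sample size required in importance sampling. Annals of Applied Probability 28 1099--1135.

\bibitem{cl} Clark, J. M. C. 1970. The representation of functionals of Brownian motion by stochastic integrals. Annals of Mathematical Statistics 41 1282--1295.

\bibitem{dm} Deo, A., K. Murthy. 2021. Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers. arXiv:2102.07060.

\bibitem{dw} Dupuis, P., H. Wang. 2007. Subsolutions of an Isaacs equation and efficient schemes for importance sampling. Mathematics of Operations Research 32 723--757.

\bibitem{gj} Goldberg, P. W., M. R. Jerrum. 1995. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18 131--148.

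\bibitem{he} Hesterberg, T. 1995. Weighted average importance sampling and defensive mixture distributions. Technometrics 37 185--194.

\bibitem{ls} Landau, H. J., L. A. Shepp. 1970. On the supremum of a Gaussian process. Sankhy\=a A 32 369--378.

\bibitem{lls} Li, Y., P. M. Long, A. Srinivasan. 2001. Improved bounds on the sample complexity of learning. Journal of Computer and System Sciences 62 516--527.

\bibitem{mou} Mourtada, J. 2023. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

\bibitem{omc} Owen, A. B., Y. Maximov, M. Chertkov. 2017. Importance sampling the union of rare events with an application to power systems analysis. arXiv:1710.06965.

\bibitem{pi} Pisier, G. 1986. Probabilistic methods in the geometry of Banach spaces. Probability and Analysis, Lecture Notes in Mathematics 1206 167--241.

\bibitem{rss} Rakhlin, A., O. Shamir, K. Sridharan. 2012. Relax and randomize: from value to algorithms. Advances in Neural Information Processing Systems 25.

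\bibitem{sf} Song, Y., G. Fellouris. 2025. Efficient importance sampling for wrong exit probabilities over combinatorially many rare regions. arXiv:2509.14596.

\end{thebibliography}

\end{document}
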